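\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbf E}
\newcommand{\1}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\alg}{\textit{Sleeping-EXP3}}
\newcommand{\algg}{\textit{Sleeping-EXP3G}}
\renewcommand{\hat}{\widehat}

\title{A Short Regret Proof for Sleeping Bandits\\ with Stochastic Action Sets and Adversarial Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit sleeping bandits in which the losses are adversarial and each of $K$ actions is available independently with an unknown probability. Saha, Gaillard and Valko (2020) showed that their algorithm \alg{} has regret at most $16K^2\sqrt{T\ln T}+1$ over $T$ rounds. We give a short, self-contained proof of this theorem, with the same algorithm, parameters and constant. We compare the true and estimated sampling probabilities through their square roots. On this scale the Cauchy--Schwarz inequality controls the importance weights on every sample path, and the only statistical fact needed is the variance of a binomial. The proof uses no tail bound, no high-probability event, and no second-moment bound for the loss estimates. It also covers the polynomial-time version of the algorithm, and gives regret $17K\sqrt T$ once one parameter is retuned. With one more lemma, the latter bound extends to arbitrarily correlated availabilities.
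\end{abstract}

\section{Introduction}

In a multiarmed bandit, a learner repeatedly picks one of $K$ actions and sees only the loss of that action \citep{auer02}. \emph{Sleeping bandits} model situations in which the menu changes from round to round, as when a server is offline or a road is closed. We consider adversarial losses and i.i.d.\ menus. Here EXP4 has regret of order $\sqrt T$ but takes exponential time \citep{kleinberg10}, and the first efficient algorithms had rates $T^{4/5}$ \citep{kanade09} and $T^{2/3}$ \citep{neu14}. \citet{saha20} obtained the rate $\tilde O(K^2\sqrt T)$ for independent availabilities with their algorithm \alg. Their proof builds a high-probability event from Bernstein's inequality, a union bound and an estimate on a product of likelihood ratios. Three further lemmas, each splitting on that event, then connect the terms of the EXP3 regret bound to the true regret.

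Later work has used other algorithms. \citet{liu23} and \citet{vanerven25} obtain $\sqrt T$ regret with polynomial dependence on the dimension for linear bandits with i.i.d.\ action sets. The first uses a log-determinant regularizer, and the second a reduction to misspecified linear bandits. \citet{schneider23} reach the nearly optimal rate $\tilde O(\sqrt{KT})$ for any distribution of menus by means of epochs, snapshots and rejection sampling; see also \citet{huang24}. These stronger results need more machinery, and they do not analyze \alg. The original proof is the only analysis of that algorithm we know of. Our aim is a simpler one.

\medskip\noindent\textbf{Contributions}
\begin{itemize}
\item We prove the main theorem of \citet[Thm.~2]{saha20} from first principles, using one lemma and one potential function (Thm.~\ref{thm:main}, Sec.~\ref{sec:indep}). The same proof gives regret $17K\sqrt T$ for a smaller scale parameter.
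\item We recover their bound for the efficient version with one more variance computation (Thm.~\ref{thm:eff}, Sec.~\ref{sec:eff}).
\item As a by-product, we show that their algorithm for general availabilities also has regret $17K\sqrt T$ after retuning. Its original guarantee was exponential in $K$ (Thm.~\ref{thm:gen}, Sec.~\ref{sec:gen}).
\end{itemize}

\section{Problem Statement}

\textbf{Notation.} We write $[K]=\{1,\dots,K\}$ and $\1(\cdot)$ for an indicator. The symbol $\tilde O$ suppresses logarithmic factors. The history $\cH_t$ records everything that happens in the first $t$ rounds, including the learner's random draws.

\subsection{Setup}

Loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ are fixed before play. In round $t$, a set $S_t\subseteq[K]$ is drawn from an unknown distribution $P$, independently of $\cH_{t-1}$. The learner sees $S_t$, plays some $i_t\in S_t$, and observes its loss $\ell_t(i_t)$. If $S_t$ is empty, nothing is played, and all losses incurred or estimated in that round are zero.

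\medskip\noindent\textbf{Independent Availabilities.} Each action $j$ lies in $S_t$ with probability $a_j\in[0,1]$, independently of the other actions. Thus $P(S)=\prod_{j\in S}a_j\prod_{j\notin S}(1-a_j)$.

\medskip\noindent\textbf{General Availabilities.} The distribution $P$ is arbitrary.

\subsection{Objective}

A policy $\pi$ chooses an action $\pi(S)\in S$ from every nonempty $S\subseteq[K]$. The regret is
\[
R_T=\max_\pi\ \E\bigg[\sum_{t=1}^T\Big(\ell_t(i_t)-\ell_t(\pi(S_t))\Big)\bigg].
\]

\begin{rem}\label{rem:trivial}
We always have $R_T\le T$. Also $R_T=0$ when $K=1$, so we assume $K\ge2$ from now on.
\end{rem}

\section{Proposed Analysis: Independent Availabilities}\label{sec:indep}

\textbf{Algorithm description.} Alg.~\ref{alg:main} is the algorithm of \citet{saha20}. It keeps exponential weights $p_t$ and, when offered a set $S$, samples from
\[
q_t^S(i)=\frac{p_t(i)\1(i\in S)}{\sum_{j\in S}p_t(j)}\qquad(\text{with }q_t^\emptyset=0).
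\]
Let $\hat a_{tj}=\frac1t\sum_{\tau=1}^t\1(j\in S_\tau)$, and let $\hat P_t$ be the product distribution with these marginals. The probability that $i_t=i$ given $\cH_{t-1}$, and the algorithm's estimate of it, are
\begin{equation}\label{eq:q}
q_t^*(i)=\sum_S P(S)\,q_t^S(i),\qquad \bar q_t(i)=\sum_S\hat P_t(S)\,q_t^S(i).
\end{equation}
The losses are estimated by
\begin{equation}\label{eq:loss}
\hat\ell_t(i)=\frac{\ell_t(i)\1(i=i_t)}{\bar q_t(i)+\lambda_t},
\end{equation}
where the deterministic scale parameter $\lambda_t$ provides implicit exploration in the sense of \citet{kocak14}.

\begin{algorithm}[ht]
\caption{\alg{} \citep{saha20}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} learning rate $\eta$, scale parameters $\lambda_1,\dots,\lambda_T$
\STATE \textbf{Initialize:} $p_1$ uniform on $[K]$
\FOR{$t=1,\dots,T$}
\STATE Observe $S_t$, play $i_t\sim q_t^{S_t}$, and observe $\ell_t(i_t)$
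\STATE Form $\bar q_t$ by \eqref{eq:q} and $\hat\ell_t$ by \eqref{eq:loss}
\STATE Set $p_{t+1}(i)\propto p_t(i)\,e^{-\eta\hat\ell_t(i)}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\emph{New insight compared to existing analyses.} The danger in \eqref{eq:loss} is a denominator $\bar q+\lambda$ that falls below the true probability $q$. The original proof shows that this is very unlikely. We use an inequality that always holds:
\[
\frac{q}{\bar q+\lambda}\le1+\frac{(\sqrt q-\sqrt{\bar q})^2}{\lambda}.
\]
The numerator on the right is at most the squared Hellinger distance between $P$ and $\hat P_t$, whatever the weights $p_t$ are. The mean of that quantity is $O(K/t)$, and the mean is all we need.

Several ingredients are borrowed. Averaging the exponential-weights analysis of a fixed set $S$ over $S\sim P$ follows \citet{saha20}; see \citet{balseiro19} for known $P$. \citet[Lem.~1]{schneider23} observed that it is enough to control the inverse of the estimated probability in expectation. Their lemma needs samples independent of the weights, which is what their epochs supply. The properties of the Hellinger distance that we rederive are classical \citep[Sec.~2.4]{tsybakov09}, and its use for multiplicative changes of measure is familiar from, e.g., \citet{foster21}. Moving a second-order term into the denominator, as in \eqref{eq:drop} below, is in the spirit of \citet{neu15}.

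We start with the accuracy of $\bar q_t$. This estimate depends on the current set $S_t$, so we bound its error by a quantity that does not.

\begin{lem}[Accuracy of $\bar q_t$]\label{lem:acc}
For each $t$ there is a function $Z_t$ of $S_1,\dots,S_{t-1}$ such that $\E[Z_t]\le3K/t$ and
\[
\Big(\sqrt{q_t^*(i)}-\sqrt{\bar q_t(i)}\Big)^2\le Z_t\qquad\text{for all }i\in[K].
\]
\end{lem}

\begin{proof}
For $a,b\in[0,1]$ let
\[
h(a,b)=\big(\sqrt a-\sqrt b\big)^2+\big(\sqrt{1-a}-\sqrt{1-b}\big)^2=2-2\sqrt{ab}-2\sqrt{(1-a)(1-b)}.
\]
This function is convex in $b$ and takes values in $[0,2]$. By \eqref{eq:q}, $\sqrt{q_t^*(i)}$ and $\sqrt{\bar q_t(i)}$ are the Euclidean norms of the vectors with entries $(P(S)q_t^S(i))^{1/2}$ and $(\hat P_t(S)q_t^S(i))^{1/2}$. The triangle inequality and $q_t^S(i)\le1$ give
\begin{align*}
\Big(\sqrt{q_t^*(i)}-\sqrt{\bar q_t(i)}\Big)^2
&\le\sum_S\Big(\sqrt{P(S)}-\sqrt{\hat P_t(S)}\Big)^2
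=2-2\prod_{j=1}^K\Big(1-\frac{h(a_j,\hat a_{tj})}2\Big)\\
&\le\sum_{j=1}^Kh(a_j,\hat a_{tj})
\le\sum_{j=1}^K\frac{(t-1)\,h(a_j,\hat a_{t-1,j})+2}{t}=:Z_t .
\end{align*}
The equality holds because both distributions are products. The last step applies convexity to $\hat a_{tj}=\frac{t-1}t\hat a_{t-1,j}+\frac1t\1(j\in S_t)$, with $\hat a_{0j}=0$.

If $0<a<1$, then $h(a,b)\le\frac{(a-b)^2}a+\frac{(a-b)^2}{1-a}=\frac{(a-b)^2}{a(1-a)}$. Since $\hat a_{nj}$ has mean $a_j$ and variance $a_j(1-a_j)/n$, we get $n\,\E[h(a_j,\hat a_{nj})]\le1$. This also holds when $a_j\in\{0,1\}$, since then $\hat a_{nj}=a_j$ for $n\ge1$. Hence $\E[Z_t]\le3K/t$.
\end{proof}

Part (b) of the next theorem is the main theorem of \citet{saha20}.

\begin{thm}[\alg: Regret Analysis]\label{thm:main}
Let $T\ge1$, and run Alg.~\ref{alg:main} with $\eta=\sqrt{(\ln K)/(KT)}$ under independent availabilities.
\begin{enumerate}
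\item[(a)] If $\lambda_t\ge1/\sqrt t$ for all $t$, then $R_T\le15K\sqrt T+K\sum_{t=1}^T\lambda_t$. In particular, $\lambda_t=1/\sqrt t$ gives $R_T\le17K\sqrt T$.
\item[(b)] If $\delta=K/T^2$ and $\lambda_t=\min\Big\{2K\sqrt{\frac{2\ln(K/\delta)}t}+\frac{8K\ln(K/\delta)}{3t},\,1\Big\}$, then
\[
R_T\le16K^2\sqrt{T\ln T}+1 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Fix a policy $\pi$, and let $u(i)$ be the probability that it plays $i$ when $S\sim P$. Define
\[
\Phi_t=\sum_{S\ne\emptyset}P(S)\ln\frac1{q_t^S(\pi(S))},\qquad\text{so that }\Phi_t\ge0\text{ and }\Phi_1\le\ln K.
\]

\noindent\textbf{One round.} Suppose $S_t\neq\emptyset$. Write $\ell,q,\bar q,u$ for $\ell_t(i_t),q_t^*(i_t),\bar q_t(i_t),u(i_t)$, and set $D=|\sqrt q-\sqrt{\bar q}|$. Up to normalization, the update multiplies the weight of $i_t$ by $e^{-x}$, where $x=\eta\ell/(\bar q+\lambda_t)$, and leaves the other weights alone. So for every $S$ and $j\in S$,
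\[
\ln\frac{q_{t+1}^S(j)}{q_t^S(j)}
=-\ln\Big(1-(1-e^{-x})\,q_t^S(i_t)\Big)-x\1(j=i_t)
\ge\frac x{1+x}\,q_t^S(i_t)-x\1(j=i_t),
\]
by $-\ln(1-y)\ge y$ and $e^{-x}\le1/(1+x)$. Take $j=\pi(S)$ and average over $S\sim P$. Since $\frac x{1+x}=\frac{\eta\ell}{\bar q+\lambda_t+\eta\ell}$ and $\ell\le1$, we obtain
\begin{equation}\label{eq:drop}
\frac{\Phi_t-\Phi_{t+1}}\eta\ \ge\ \frac{q\,\ell}{\bar q+\lambda_t+\eta}-\frac{u\,\ell}{\bar q+\lambda_t}.
\end{equation}
We compare both denominators with $q$. Put $z=2D/\sqrt q+(\lambda_t+\eta)/q$. By Cauchy--Schwarz and by $1+y\le e^y$, respectively,
\begin{align*}
q&\le\big(\sqrt{\bar q}+D\big)^2\le(\bar q+\lambda_t)\Big(1+\frac{D^2}{\lambda_t}\Big),\\
\bar q+\lambda_t+\eta&\le\big(\sqrt q+D\big)^2+\lambda_t+\eta\le q\Big(1+\frac D{\sqrt q}\Big)^2\Big(1+\frac{\lambda_t+\eta}q\Big)\le q\,e^z.
\end{align*}
Insert these in \eqref{eq:drop}, and use $e^{-z}\ge1-z$ and $0\le\ell\le1$:
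\begin{equation}\label{eq:path}
\ell-\frac uq\,\ell\ \le\ \frac{\Phi_t-\Phi_{t+1}}\eta+\frac{\lambda_t+\eta}q+\frac{2D}{\sqrt q}+\frac uq\cdot\frac{D^2}{\lambda_t}.
\end{equation}
If $S_t=\emptyset$, then $\Phi_{t+1}=\Phi_t$, and we read every term of \eqref{eq:path} as zero.

\medskip\noindent\textbf{Expectation.} Given $\cH_{t-1}$, we have $i_t=i$ with probability $q_t^*(i)$, and Lem.~\ref{lem:acc} bounds $D^2$ by the constant $Z_t$. An action with $q_t^*(i)=0$ is never available, so it also has $u(i)=0$. The left side of \eqref{eq:path} therefore has conditional mean $\sum_i(q_t^*(i)-u(i))\ell_t(i)$, which is the conditional regret of round $t$ against $\pi$. Using $\sum_i\sqrt{q_t^*(i)}\le\sqrt K$ and $\sum_iu(i)\le1$ on the right side, we get
\begin{equation}\label{eq:mean}
\E\big[\ell_t(i_t)-\ell_t(\pi(S_t))\big]\le\E\bigg[\frac{\Phi_t-\Phi_{t+1}}\eta+K(\lambda_t+\eta)+2\sqrt{KZ_t}+\frac{Z_t}{\lambda_t}\bigg].
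\end{equation}
We have $\E[Z_t]\le cK/t$ with $c=3$, and $\lambda_t\ge1/\sqrt t$. By Jensen's inequality, the last two terms contribute at most $(2\sqrt c+c)K/\sqrt t$. Now sum over $t$, using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\frac{\ln K}\eta+\eta KT=2\sqrt{KT\ln K}\le2K\sqrt T$. This gives
\begin{equation}\label{eq:final}
R_T\le2(1+\sqrt c)^2K\sqrt T+K\sum_{t=1}^T\lambda_t .
\end{equation}
As $2(1+\sqrt3)^2<15$, part (a) follows.

\medskip\noindent\textbf{The parameters of (b).} For $T\le4$ the claim follows from $R_T\le T$. Let $T\ge5$, so that $K\sqrt{\ln T}\ge5/2$. With $y=4K\sqrt{(\ln T)/t}$, the parameter is $\lambda_t=\min\{y+y^2/(3K),1\}$, which lies between $\min\{y,1\}$ and $7y/6$. Hence $1/\sqrt t\le\lambda_t\le5K\sqrt{(\ln T)/t}$, and (a) yields
\[
R_T\le15K\sqrt T+10K^2\sqrt{T\ln T}\le16K^2\sqrt{T\ln T}.\qedhere
\]
\end{proof}

This completes the proof of the main theorem. It also repairs two steps of the original argument, which treats $\bar q_t$ as $\cH_{t-1}$-measurable and bounds $\sum_{t\le T}t^{-1/2}$ by $\sqrt T$. The stated constant $16$ survives both corrections. The rest of the paper gives extensions, which rest on the following observation.

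\begin{rem}\label{rem:reuse}
Inequality \eqref{eq:path} holds for any $P$, and for any nonnegative estimate used in place of $\bar q_t$ in \eqref{eq:loss}, with $D$ defined from that estimate. To deduce \eqref{eq:mean}, it is enough that $\E[D^2\mid\cH_{t-1},i_t]\le Z_t$ for an $\cH_{t-1}$-measurable $Z_t$, since then $\E[D\mid\cH_{t-1},i_t]\le\sqrt{Z_t}$. So, for $\eta$ and $\lambda_t$ as in Thm.~\ref{thm:main}(a), the bound \eqref{eq:final} holds whenever such variables exist with $\E[Z_t]\le cK/t$.
\end{rem}

\subsection{Efficient \alg: The Cost of Resampling}\label{sec:eff}

The sum defining $\bar q_t$ has $2^K$ terms. To avoid it, \citet{saha20} draw $t$ fresh independent sets $S_t^{(1)},\dots,S_t^{(t)}$ from $\hat P_t$ and replace $\bar q_t$ in \eqref{eq:loss} by
\[
\tilde q_t(i)=\frac1t\sum_{\tau=1}^tq_t^{S_t^{(\tau)}}(i).
\]
The sets can be processed one at a time, so round $t$ takes $O(tK)$ time and $O(K)$ memory. Part (b) below is their Thm.~7.

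\begin{thm}[Efficient \alg: Regret Analysis]\label{thm:eff}
Let $T\ge1$, and run this version with $\eta=\sqrt{(\ln K)/(KT)}$ under independent availabilities.
\begin{enumerate}
\item[(a)] If $\lambda_t\ge1/\sqrt t$ for all $t$, then $R_T\le27K\sqrt T+K\sum_{t=1}^T\lambda_t$.
\item[(b)] If $\delta=2K/T^2$ and $\lambda_t=4K\sqrt{\frac{\ln(2K/\delta)}t}+\frac{8K\ln(2K/\delta)}{3t}$, then $R_T\le20K^2\sqrt{T\ln T}+1$.
\end{enumerate}
\end{thm}

\begin{proof}
Condition on $\cH_{t-1}$, $S_t$ and $i_t$. Then $\tilde q=\tilde q_t(i_t)$ is an average of $t$ independent $[0,1]$-valued variables with mean $\bar q$, so its variance is at most $\bar q/t$. Also $\bar q>0$, because $\hat P_t(S_t)>0$. Hence $(\sqrt{\tilde q}-\sqrt{\bar q})^2\le(\tilde q-\bar q)^2/\bar q$ has conditional mean at most $1/t$. Lem.~\ref{lem:acc}, whose proof is valid for any weights $p_t$, now gives
\[
\E\Big[\big(\sqrt q-\sqrt{\tilde q}\big)^2\ \Big|\ \cH_{t-1},i_t\Big]\le2Z_t+\frac2t .
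\]
The right side has mean at most $7K/t$. By Rem.~\ref{rem:reuse}, \eqref{eq:final} holds with $c=7$, and $2(1+\sqrt7)^2<27$. This proves (a). Part (b) follows by substituting $\lambda_t$; the arithmetic is in Appendix~\ref{app:eff}.
\end{proof}

\section{Proposed Analysis: General Availabilities}\label{sec:gen}

\textbf{Setting.} Now $P$ is arbitrary. The algorithm \algg{} of \citet{saha20} is Alg.~\ref{alg:main} with $\hat P_t$ taken to be the empirical distribution of $S_1,\dots,S_t$. Thus $\bar q_t(i)=\frac1t\sum_{\tau=1}^tq_t^{S_\tau}(i)$, which takes $O(tK)$ time to compute. They prove a regret bound exponential in $K$, and suggest that this dependence comes from the analysis.

\medskip\noindent\textbf{Main idea.} Only Lem.~\ref{lem:acc} has to be replaced. Whatever the weights, the function $S\mapsto q_t^S(i)$ is a mixture of indicators from one fixed family of $K2^{K-1}$ events. Estimating all their probabilities costs only the logarithm of their number. The proof, in Appendix~\ref{app:gen}, is the one place in this paper where a tail bound is used.

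\begin{lem}[Accuracy of $\bar q_t$ for general availabilities]\label{lem:gen}
The conclusion of Lem.~\ref{lem:acc} holds for every $P$ when $\hat P_t$ is the empirical distribution of $S_1,\dots,S_t$.
\end{lem}

\begin{thm}[\algg: Regret Analysis]\label{thm:gen}
For every $P$ and $T\ge1$, \algg{} with $\eta=\sqrt{(\ln K)/(KT)}$ and $\lambda_t=1/\sqrt t$ satisfies $R_T\le17K\sqrt T$.
\end{thm}

\begin{proof}
By Lem.~\ref{lem:gen} and Rem.~\ref{rem:reuse}, \eqref{eq:final} holds with $c=3$. Moreover $K\sum_t\lambda_t\le2K\sqrt T$.
\end{proof}

Up to logarithms, this bound is a factor $\sqrt K$ above that of \citet{schneider23}. It shows that the plain plug-in algorithm, with a smaller $\lambda_t$, already avoids the exponential dependence.

\section{Conclusion and Future Work}

The regret bound of \alg{} follows from the pathwise inequality \eqref{eq:path} and the variance of a binomial. The proof also shows that the factor $K^2$ in the original bound comes from taking $\lambda_t$ as large as a confidence width. With $\lambda_t=1/\sqrt t$, all three versions of the algorithm have regret $O(K\sqrt T)$. We do not know whether some tuning gives them regret $\tilde O(\sqrt{KT})$. Our accuracy lemmas hold uniformly over the weights, and a sharper analysis would probably have to use how weakly $p_t$ depends on any single past set.

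\appendix

\section{Appendix for Sec.~\ref{sec:indep}}\label{app:eff}

\begin{proof}[Proof of Thm.~\ref{thm:eff}(b)]
Write $L=\ln T$. For $T\le4000$ the claim follows from $R_T\le T$, because $20K^2\sqrt L\ge80\sqrt{\ln2}>\sqrt{4000}$ when $T\ge2$.

Let $T>4000$. Then $L>8$. Also $\sqrt L\,(1+L)/\sqrt T\le1/2$, since this ratio is decreasing on that range and is below $0.43$ at $T=4000$. The parameter is $\lambda_t=4K\sqrt{2L/t}+16KL/(3t)\ge1/\sqrt t$, so
\[
K\sum_{t=1}^T\lambda_t\le8\sqrt2\,K^2\sqrt{TL}+\frac{16}3K^2L(1+L)\le\Big(8\sqrt2+\frac83\Big)K^2\sqrt{TL}\le14K^2\sqrt{TL}.
\]
Finally $27K\sqrt T\le6K^2\sqrt{TL}$, because $K\sqrt L>5$. Part (a) gives $R_T\le20K^2\sqrt{TL}$.
\end{proof}

\section{Appendix for Sec.~\ref{sec:gen}}\label{app:gen}

Let $g(x,y)=(\sqrt x-\sqrt y)^2=x+y-2\sqrt{xy}$. On $[0,1]^2$ this function is jointly convex and at most $1$. We use the following inequality of \citet{okamoto59}: if $\hat\mu$ is the average of $n$ independent Bernoulli variables with mean $\mu$, then
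\begin{equation}\label{eq:okamoto}
\Pr\big(n\,g(\mu,\hat\mu)>s\big)\le2e^{-s}\qquad\text{for all }s\ge0.
\end{equation}
It also follows from Chernoff's bound, since $g(\mu,\hat\mu)$ is at most the binary relative entropy $\mathrm{kl}(\hat\mu,\mu)$.

\begin{proof}[Proof of Lem.~\ref{lem:gen}]
For $i\in[K]$ and $A\subseteq[K]\setminus\{i\}$, let $B_{i,A}=\{S: i\in S,\ S\cap A=\emptyset\}$. There are $K2^{K-1}$ such events. Put $M_0=0$ and
\[
M_n=n\max_{i,A}\,g\big(P(B_{i,A}),\hat P_n(B_{i,A})\big)\qquad(n\ge1).
\]
By \eqref{eq:okamoto} and a union bound, $\E[M_n]\le\int_0^\infty\min\{1,K2^Ke^{-s}\}\,ds=1+\ln(K2^K)$.

Now fix $p_t$, the sets $S_1,\dots,S_t$, and an action $i$. We use the classical description of proportional sampling as a race \citep[see][]{yellott77}. Give each action $j$ an independent exponential clock of rate $p_t(j)$, and let $A$ be the set of actions that ring before $i$. Then $S\in B_{i,A}$ exactly when $i$ is the first member of $S$ to ring, which has probability $q_t^S(i)$. By \eqref{eq:q},
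\[
q_t^*(i)=\E_A\big[P(B_{i,A})\big],\qquad\bar q_t(i)=\E_A\big[\hat P_t(B_{i,A})\big].
\]
Apply the convexity of $g$ first to this mixture and then to $\hat P_t(B)=\frac{t-1}t\hat P_{t-1}(B)+\frac1t\1(S_t\in B)$. This gives
\[
g\big(q_t^*(i),\bar q_t(i)\big)\le\frac{M_t}t\le\frac{M_{t-1}+1}t=:Z_t .
\]
The variable $Z_t$ depends only on $S_1,\dots,S_{t-1}$, and $\E[Z_t]\le(2+\ln K+K\ln2)/t\le3K/t$.
\end{proof}

\end{document}
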